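# An Asymptotically Sharp Threshold for Tracking Many Labelled Random-Walk Targets with Mobile Binary Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected network of $N$ robots with bounded speed tracks $K>N$ independent Gaussian random walks in the plane, each of variance $\sigma^2$ per coordinate and step. The binary sensors have exponentially decaying range and may miss, but they identify what they detect and raise no false alarms. Let $w$ be the area that one robot can clear per step. We show that a universal constant $\lambda_*$ determines how many targets can be tracked. If $Nw<\lambda_*\sigma^2K$, the mean-square error grows linearly in time under every policy, even a centralized one. If $Nw\ge(\lambda_*+\varepsilon)\sigma^2K$ and $K\ge K_0(\varepsilon)$, a distributed Bayesian filter that exchanges only observations has time-averaged mean-square error $O(\sqrt T)$, and this order is optimal. We characterize $\lambda_*$ variationally and prove $23\pi/4\le\lambda_*<6\pi$.

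# Introduction

Teams of mobile sensors are used to follow moving objects in wildlife monitoring, maritime search and surveillance, and the objects often outnumber the sensors. In (LEO), robots with binary sensors relay their latest observations to their neighbors and run local Bayesian filters. Consistency is studied there for a static target. For a moving target, a filter is given without a guarantee. The basic design question is then how much target motion a given team can keep up with.

Related work can be divided into two groups. The first concerns finding a target once. In (Koopman) and (Stone), effort is allocated optimally for a static target, and (Brown) treats a moving target over a fixed horizon. In (Ziavras), convergence is proved for a connected team searching for a static target.

The second group concerns maintaining estimates over time. In (van Keuk), the revisit interval of a radar is balanced against the cost of reacquisition. In (Hajek), rearrangement inequalities give optimal paging and registration policies for a random walker. In (McCulloch), one diffusing target is tracked by a fixed noisy array covering the whole space. For mobile teams outnumbered by their targets, algorithms are proposed and evaluated experimentally in (Parker), (Papaioannou) and (Banerjee). To our knowledge, the number of diffusing targets that such a team can track has not been determined.

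This paper makes three contributions.

1. Above an explicit load, we prove that every policy has mean-square error of order $t$, the same order as with no sensing at all.
2. Slightly below that load, and for sufficiently many targets, we attain the optimal time-averaged error $\sqrt T$ with observation exchange alone. Sensor shape and robot speed enter the threshold through a single number.
3. We locate the universal constant within $4.4\%$. The natural rule of revisiting each target and running Koopman's optimal search until it is found is nearly optimal, but not optimal.

The threshold exists because a planar uncertainty region has area proportional to its age. Each target therefore uses a fixed share of the sensing, however rarely it is visited.

Some tools are borrowed. The adaptive scale of our algorithm follows the zooming method of (Brockett), and its Lyapunov function is adapted from (Nair). The level-set calculation in Theorem 2 is the classical one of (Talenti).

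# Problem definition

## Model of Targets and Binary Sensors

The targets $X_t^1,\dots,X_t^K\in\mathbb R^2$ are independent random walks with $\mathcal N(0,\sigma^2I)$ steps. Their initial positions have finite sixth moments. Robot $i$ has position $y_t^i$, starts at the origin, and moves at most $v\in(0,\infty)$ per step. At each step it obtains one bit $z_t^{ij}$ for each target. Given the positions, the bits are independent, with
$$P(z_t^{ij}=1)=g(X_t^j-y_t^i).$$
We assume that, for some constant $c$,
$$\int g>0,\qquad g(x)\le ce^{-|x|/c},\qquad \gamma:=-\log(1-g)\in L^2(\mathbb R^2).$$
Then also $\gamma\in L^1$. These conditions cover the Gaussian sensor $g(x)=pe^{-|x|^2/2r_0^2}$ with $0<p\le1$.

A *policy* chooses the moves from past bits and an independent shared random seed. For estimates based on the bits and the seed, put
$$e_t=\frac1K\sum_jE|\hat X_t^j-X_t^j|^2 .$$

## Bayesian Filtering with Observation Exchange

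The communication graph is fixed and connected. Under the local exchange of observations (LEO), each robot forwards the latest bits it holds from every robot. Every bit thus reaches everyone within $N-1$ steps.

Our policy uses only the seed and bits at least $N$ steps old, so each robot can compute all sensor positions. Its distributed Bayesian filter (DBF) predicts by Gaussian convolution. It updates by the factor $g$ or $1-g$, applied at the time each received bit was taken. Its estimate is the posterior mean.

## Sweep Rate and Maintenance Constant

The *cleared area* of a fixed schedule of robot positions is
$$\int P(\text{a target starting at }x\text{ is detected})\,dx .$$
Let $W_n$ be its supremum over $n$-step paths of one robot. The walk preserves Lebesgue measure, so $W_n$ is subadditive. The *sweep rate* is
$$w=\lim_n W_n/n=\inf_n W_n/n .$$
For the Gaussian sensor, the union bound and the second-moment bound along a straight path give
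$$\frac{2\pi pr_0^2}{1+p\sum_{k\ge1}e^{-k^2v^2/(4r_0^2+2k\sigma^2)}}\le w\le2\pi pr_0^2 .$$

Next let $B$ be standard planar Brownian motion started at $0$. A *plan* consists of times $0=t_0<t_1\le\dots\le t_n$, nonnegative integrable functions $V_1,\dots,V_n$, and a point $a$. Put
$$s_i=E\,e^{-\sum_{l\le i}V_l(B_{t_l})},\qquad \mathcal M=E\big[|B_{t_n}-a|^2e^{-\sum_{l\le n}V_l(B_{t_l})}\big],$$
and define
$$\lambda(\Lambda)=\inf_{\text{plans}}\frac{\sum_is_{i-1}\int V_i+\Lambda\mathcal M}{\sum_is_{i-1}(t_i-t_{i-1})},\qquad \lambda_*=\sup_{\Lambda>0}\lambda(\Lambda).\tag{1}$$
This is the least ratio of mean effort to mean time between detections, with a penalty for a target left unfound. It involves no parameter of the model.

*Theorem 1* (tracking threshold). Let $K>N$.

**(a)** There is $c>0$ such that every policy and estimator have $e_t\ge c\sqrt t$ for all large $t$.

**(b)** If $Nw<\lambda_*\sigma^2K$, there is $c>0$ such that every policy and estimator have $e_t\ge ct$ for all large $t$.

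**(c)** For each $\varepsilon>0$ there is $K_0$, depending only on $\varepsilon$, with the following property. If $K\ge K_0$ and $Nw\ge(\lambda_*+\varepsilon)\sigma^2K$, there is a policy using only LEO under which every robot's DBF satisfies
$$\frac1T\sum_{t\le T}e_t=O(\sqrt T).$$

*Theorem 2* (value of the constant). $\;23\pi/4\le\lambda_*<6\pi$.

*Remark.* Parts (a) and (b) remain true if labels are merged or independent false alarms are added, since a policy could degrade its own bits in these ways. Part (c) is proved only for the stated sensor. We do not obtain a closed form for $\lambda_*$, or the exact threshold for small $K$.

From now on we rescale space so that $\sigma=1$, and regard each walk as a Brownian motion observed at integer times. We write $p_t$ for the $\mathcal N(0,tI)$ density, $P_t$ for convolution with it, $|u|=\int u$ for a nonnegative function $u$, and $C=Nw$.

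# Distributed Tracking below the Threshold

The *effort* of an operation is $C$ times its duration. Long durations are rounded to integers without comment.

## Algorithm for Local Search

*Lemma 1.* For large $m$ there is an $m$-step team schedule that starts and ends at the origin, stays within distance $O(m^{3/4})$ of it, and has cleared area $(C+o(1))m$.

*Proof:* Let $n=\lfloor m^{3/4}\rfloor$. Take an $n$-step path from the origin with cleared area at least $wn-1$. Each robot runs it alternately forward and backward. Each run is translated by an independent uniform vector in the disc of radius $m^{2/3}$. Allowing $O(m^{2/3})$ steps between runs and $O(n)$ steps to return leaves $(1-o(1))m/n$ runs per robot.

By stationarity and reversibility, all runs have the same cleared area. The expected overlap of two runs, meaning the integral over starting points of the probability that both detect, is at most $(n\int g)^2/(\pi m^{4/3})$. The sum over all pairs is $O(m^{2/3})$. Bonferroni's inequality gives the lower bound for some choice of translations. The upper bound is $NW_m$. (End of proof)

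Let $V\ge0$ be continuous, compactly supported and nonzero. A *pass* with profile $V$, scale $L$ and center $a$ proceeds as follows.

**(1)** Put $m=\lfloor L^{3/5}\rfloor$ and $J=\lceil L\int V/(Cm)\rceil$.

**(2)** Repeat $J$ times: draw a fresh point with density proportional to $V((\cdot-a)/\sqrt L)$, travel there in a fixed allowance of $O(\sqrt L)$ steps, and run the schedule of Lemma 1 around it.

**(3)** Return to $a$ in the same allowance, and wait $N$ steps.

A pass is made for one target and counts only detections of that target during the schedules. The first such detection is a *hit*. If there is none, the pass *misses*.

*Lemma 2.* As $L\to\infty$, a pass has deterministic effort $(1+o(1))L\int V$. Uniformly in the target's initial position $x$,
$$\big|P(\text{miss})-e^{-V((x-a)/\sqrt L)}\big|\le\epsilon_V(C)+o(1).$$
Here $\epsilon_V(C)$ depends only on $V$ and $C$, and tends to $0$ as $C\to\infty$.

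*Proof:* The effort estimate holds because $\sqrt L=o(m)$. Take $a=0$. Let $d(x)$ be the detection probability in one repetition, when the target starts at offset $x$ from the drawn point. Then $\int d=(C+o(1))m$, and only $o(m)$ of this comes from $|x|>L^{0.47}$. Averaging over the drawn point, a target starting at $x$ is detected with probability $(V(x/\sqrt L)+o(1))/J$, uniformly in $x$.

Let $\bar V$ be the average of $V(X/\sqrt L)$ over the starts of the $J$ repetitions. Successive conditioning gives
$$E[1_{\rm miss}\,e^{\bar V}]=1+o(1).$$
During the pass, $X/\sqrt L$ is a Brownian motion run for time at most $2\int V/C$. Uniform continuity of $V$ therefore lets us replace $\bar V$ by $V(x/\sqrt L)$ with the stated error. (End of proof)

Fix a profile $V^\circ$ that is at least $5$ on the unit disc. The operation $\mathrm{Find}(a,L)$ makes passes with this profile and center $a$, at scales $L_k=2^kL$ for $k=0,1,\dots$, until one hits.

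*Lemma 3.* There are absolute constants $C_0$ and $\Lambda_0$ such that, for $C\ge C_0$ and all large $L$, the effort $\mathcal E$ of Find for a target initially at $x$ satisfies
$$(E\mathcal E^2)^{1/2}\le\Lambda_0(|x-a|^2+L).$$

*Proof:* Let $Y_k=|X-a|^2/L_k$ at the scheduled start of pass $k$, and let
$$U_k=1_{\{\text{pass }k\text{ is made}\}}(1+32Y_k^5).$$
We have $32Y_{k+1}^5\le(\sqrt{Y_k}+|\xi|)^{10}\le2Y_k^5+c|\xi|^{10}$, where $\xi$ is Gaussian with variance $O(1/C)$. For large $C$, we have $cE|\xi|^{10}\le0.01$. By Lemma 2, a pass with $Y_k\le1$ then misses with probability at most $0.01$.

Given that pass $k$ is made, the conditional mean of $U_{k+1}$ is thus at most $0.04$ if $Y_k\le1$, and at most $1.01+2Y_k^5$ otherwise. In both cases it is at most $U_k/8$.

Let $k_1$ be the first $k$ with $L_k\ge|x-a|^2$. Then $EU_{k_1}$ is bounded by an absolute constant, so pass $k_1+l$ is made with probability $O(8^{-l})$. The effort up to the end of that pass is $O(2^lL_{k_1})$. Summing over $l$ proves the bound. (End of proof)

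## Algorithm for Tracking

After renaming $\varepsilon$, assume $C\ge(\lambda_*+6\varepsilon)K$. Choose a plan whose ratio in (1), with $\Lambda=\Lambda_0$, is below $\lambda_*+\varepsilon/2$.

By dominated convergence we may take its profiles continuous and compactly supported, and then its times distinct and rational. Rescale space and time, and insert tiny profiles at unused integer times. We may thus assume that $t_i=i$ and every $V_i\ne0$.

Let $Q$ be the Markov chain on *phases* $1,\dots,n$ that moves from $i<n$ to $i+1$ with probability $s_i/s_{i-1}$, and otherwise to $1$. It is irreducible and aperiodic, with stationary law $\nu_i\propto s_{i-1}$. Put $\kappa_i=\int V_i$ for $i<n$, and
$$\kappa_n=\int V_n+\Lambda_0\mathcal M/s_{n-1}+\varepsilon/2 .$$
Then
$$\sum_i\nu_i\kappa_i\le\lambda_*+\varepsilon.\tag{2}$$

Set
$$\beta=\frac{\varepsilon}{9\Lambda_0n},\qquad H=\lceil2e^{1/\beta}\rceil,\qquad k_0=\lceil K^{1/4}\rceil,\qquad h=\log^4K .$$
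Split the targets into $G$ groups of nearly equal size. We choose $G$ and then $K_0$ large, depending only on $\varepsilon$. Last, we choose $A_0$ large, depending on all parameters.

The algorithm works in rounds. A round starts with the team at the origin, a center $a_j$ for each target, and a scale $A\ge A_0(1+\rho)$, where $\rho=\max_j|a_j|$. Initially $a_j=0$ and $A=A_0$.

**(1) Initialization.** Put $L=A/k_0$. The round has $Hk_0$ slots of length $L$, and one more for returning to the origin. In each slot, each group owns a fixed window of length $L/G$.

In a group of size $K'$, assign initial phases in proportions as close to $\nu$ as possible. Give each target an *entry slot*, using at most $\lceil\beta K'/(k_0+k)\rceil$ targets for slot $k$. Since $\beta\log(H/2)\ge1$, slots up to $(H-1)k_0$ suffice.

**(2) Service.** In a group's window, the team performs one job for each of its targets.

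**(2.1) Before acquisition,** the job only simulates a step of $Q$ from the seed. At the first jump to phase $1$ in or after the entry slot, it also runs $\mathrm{Find}(a_j,L)$. The target is then acquired.

**(2.2) After acquisition,** let $b_j$ be the position of the robot that made the target's last hit, with ties broken by index. In phase $i$, make a pass with profile $V_i$, scale $L$ and center $b_j$. If it misses and $i=n$, run $\mathrm{Find}(b_j+\sqrt L\,a,\ \varepsilon L/2\Lambda_0)$. The phase becomes $1$ after a hit, and $i+1$ otherwise.

**(3) Scale update.** If some window's jobs do not finish inside it, the round *fails*. The team returns to the origin and waits for the end of the round. It keeps the old centers and sets $A^\circ=hA$.

Otherwise the round *succeeds*, the new centers are the $b_j$, and $A^\circ=A/2$. In both cases the next scale is $\max\{A^\circ,A_0(1+\rho)\}$, with $\rho$ recomputed.

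All decisions can be made under LEO, because each pass ends with $N$ idle steps.

For fixed model parameters, a round has a bounded number of jobs, and all its passes have scale $O(A)$. Each trip between operations therefore takes $O(\rho+\sqrt A)$ steps. For large $A_0$, travel adds effort at most $\varepsilon L$ per job, and the return fits in its slot.

## Proof for One Round

Let $D=\max_j|X^j-a_j|^2$ at the start of a round. In this subsection and the next, $c$ depends only on $\varepsilon$.

*Proposition 1.* Given any history with $D\le A$, the round fails with probability at most $cK^{-1/2}$.

*Proof:* Order the jobs by execution. Use the filtration generated by the history before the round, the simulated phases, the outcome of each pass, and the time and both positions at each hit. The random points drawn inside passes are not included.

Stop at the first overrun, or at the first hit from a distance above $A^{1/4}$. The latter occurs with probability at most $K^{-1/2}$ for large $A_0$. A job that has started is assigned the effort and outcome it would have if completed.

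*Single jobs.* The likelihood factorizes over targets. Conditionally on the filtration, an acquired target is therefore a Brownian motion from its last hit, conditioned to have been missed by its later passes. Measure length in units of $\sqrt L$ and time in units of $L$. This motion starts within $o(1)$ of $b_j$. Its $i$-th pass starts at time $i+O(1/G)$ and lasts $O(1/C)$.

By Lemma 2, continuity of the profiles and Gaussian moment bounds, the plan's values $s_i$ and $\mathcal M$ are reproduced arbitrarily well when $G$, $C$ and then $A_0$ are large. All $s_i$ are positive. Together with Lemma 3, this gives the following for any fixed $\delta>0$. Apart from travel and acquisition, a job in phase $i$ has:

- conditional transition law within $\delta$ of $Q(i,\cdot)$ in $\ell^1$;
- conditional mean effort at most $(\kappa_i+\delta)L$;
- conditional second moment of effort at most $cL^2$.

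*Phase proportions.* Let $\nu^{(k)}$ be a group's empirical phase law in slot $k$. Apply Chebyshev's inequality to the martingale increments of its $K'$ jobs. Except with probability $c/K$, a completed window satisfies
$$\|\nu^{(k+1)}-\nu^{(k)}Q\|_1\le2\delta .$$
There are $GHk_0$ windows, and $Q$ is geometrically ergodic. So, except with probability $cK^{-3/4}$, we have $\|\nu^{(k)}-\nu\|_1=O(\delta)$ until stopping, with a constant depending only on $Q$. Choose $\delta$ small. By (2), the conditional means in a window then sum to at most $(\lambda_*+2\varepsilon)K'L$.

*Acquisitions.* A target is acquired within $n$ slots of its entry. For large $K$, at most $3n\beta K'/(k_0+k)$ targets of a group are thus eligible in slot $k$. By Lemma 3, each costs on average at most
$$\Lambda_0(D+2kL+L)\le3\Lambda_0(k_0+k)L,$$
with second moment at most $ck_0^2L^2$. The means sum to at most $\varepsilon K'L$, and the second moments to at most $cK'k_0L^2$.

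*Overrun.* Including travel, the conditional means in a window total at most $(\lambda_*+4\varepsilon)K'L$. The available effort is $CL/G\ge(\lambda_*+5\varepsilon)K'L$. An overrun therefore requires a stopped martingale of variance at most $cK'k_0L^2$ to exceed $\varepsilon K'L$. This has probability at most $ck_0/K$. Summing over windows gives $ck_0^2/K\le cK^{-1/2}$. (End of proof)

## Proof of Theorem 1(c)

Put $\Theta=4h^2$ and
$$\mathcal L=A^2+\Theta D^3/A .$$
Let $\mathcal L^\circ$ be its value at the end of the round, computed with $A^\circ$ and the new displacement $D'$. We claim that, given the history at the start of the round,
$$E\mathcal L^\circ\le\mathcal L/2.\tag{3}$$

On success, every target was hit in the last $(n+2)L$ steps. The largest distance at which a detection occurs during the round has sixth moment $O(\log^6A)$, which is below $L^3$ for large $A_0$. Gaussian maximal bounds give $E[D'^3;\text{success}]\le c(L\log K)^3$. Hence, for large $K$,
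$$E[\mathcal L^\circ;\text{success}]\le A^2/4+c\,\Theta A^2k_0^{-3}\log^3K\le A^2/3 .$$

On failure, let $Z$ be the largest squared displacement of a target over the round. Unconditionally, $EZ^6\le c(A\log K)^6$. Since $D'\le2D+2Z$,
$$\mathcal L^\circ\le h^2A^2+32\,\Theta(D^3+Z^3)/(hA).$$
If $D>A$, the mean of the right side is at most $\Theta D^3/2A$ for large $K$. If $D\le A$, Proposition 1 and Cauchy–Schwarz bound $E[\mathcal L^\circ;\text{failure}]$ by $K^{-1/4}(\log K)^{O(1)}A^2\le A^2/6$. This proves (3).

Raising $A^\circ$ to the next scale adds at most $A_0^2(1+\rho)^2$ to $\mathcal L^\circ$. Summing (3) over the rounds that start by time $T$ therefore gives
$$E\sum\mathcal L=O\Big(1+E\sum(1+\rho)^2\Big).$$
Let $\rho^*$ be the largest $\rho$ among these rounds. Each center is the origin or a robot's position at an earlier detection, so $E\rho^{*2}=O(T)$. Each round lasts at least $1+\rho$ steps, so
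$$\sum(1+\rho)^2\le(1+\rho^*)(T+1+\rho^*).$$
It follows that $E\sum\mathcal L=O(T^{3/2})$.

Estimating $X^j$ by $a_j$ throughout a round gives expected total squared error $O(AD+A^2)=O(\mathcal L)$. Every robot knows $a_j$, so its posterior mean does at least as well. (End of proof)

# Limits for Arbitrary Policies

## Comparison with Plans

Consider a fixed schedule of $r$ robots over $m$ steps. Let $e^{-f(x,x')}$ be the probability of no detection, given that the target starts at $x$ and ends at $x'$. Write
$$\langle f\rangle=\iint f(x,x')\,p_m(x'-x)\,dx\,dx' .$$
Jensen's inequality gives, for every displacement $d$,
$$\int f(x-d,x)\,dx\le rm\int\gamma.\tag{4}$$
The cleared area is $\langle1-e^{-f}\rangle\le\langle f\rangle$. The next lemma, proved in the Appendix, shows that the larger quantity has no larger maximal rate.

*Lemma 4.* For every $w'>w$ there is $m$ such that every $m$-step schedule of $r\le N$ robots has $\langle f\rangle\le rmw'$.

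*Lemma 5.* Let $\hat u_0,\dots,\hat u_n$ and $V_1,\dots,V_n$ be nonnegative and integrable, with $\hat u_i\ge e^{-V_i}P_m\hat u_{i-1}$. Then, for all $a$ and $\Lambda$,
$$\sum_{i=1}^n\Big(m\lambda(\Lambda)-\int V_i\Big)|\hat u_{i-1}|\le\Lambda\int|x-a|^2\hat u_n .$$

*Proof:* If $\hat u_0$ is a point mass and equality holds at each step, this is (1) after a translation. Both sides are linear in $\hat u$. A general sequence is a superposition of such sequences, started from $\hat u_0$ and from the excesses $\hat u_i-e^{-V_i}P_m\hat u_{i-1}$. The last excess only increases the right side. (End of proof)

## Proof of Theorem 1(a)

We first set up a localization used in both (a) and (b). Let $T\le t/2$, and condition on everything up to time $t-T$, including the target positions $x_j$. For a small $c_1=c_1(K)$ and $R=c_1\sqrt t$, these positions are pairwise more than $8R$ apart with probability at least $1/2$. Work on this event.

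Divide the remaining time into epochs of length about $t^{1/3}$. A robot is *assigned* to target $j$ for an epoch if it begins the epoch within $3R$ of $x_j$. It is assigned to at most one target.

In the *modified system*, a robot's bit for target $j$ is replaced by $0$ unless it is assigned to $j$. The policy and estimator are unchanged, except that the estimate of $X_t^j$ is projected onto the disc of radius $R$ about $x_j$.

Couple the two systems through common sensor noise. Except with probability
$$\delta_t\le4Ke^{-R^2/4T}+NKT\sup_{|x|\ge R}g(x),$$
all targets stay in their discs and no bit is changed. The projection then cannot increase the error. By Cauchy–Schwarz, the mean-square errors summed over targets satisfy
$$\text{true error}\ \ge\ \text{modified error}-O\big((R^2+T)\sqrt{\delta_t}\big).\tag{5}$$

For (a), take $T=\lfloor R/v\rfloor$. Since $K>N$, some $x_j$ has no robot within $4R$ at time $t-T$. That target is never observed in the modified system, so its error is at least $2T$. The last term of (5) is $o(1)$. (End of proof)

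## Proof of Theorem 1(b)

The hypotheses give $\lambda_*K>N\max(w,\lambda_*)$. Choose $\Lambda$, with $\lambda=\lambda(\Lambda)$, and $w''>\max(w,\lambda_*)$ such that
$$\lambda K>Nw''.$$
Take $m$ from Lemma 4 for some $w'\in(w,w'')$. Use the modified system with $T\approx\eta t$, where $\eta$ is a small constant. Make $T$ and the epoch length multiples of $m$, and divide time into blocks of $m$ steps. Put $\tau=t^{1/8}$ and $M=t^{1/4}$.

**Step 1: cycles.** Fix a target. Condition on the seed and on the paths and sensor noise of all other targets. A *cycle* begins at time $t-T$, and after each block in which this target is detected.

Condition also on the history up to the start of a cycle, and put the target at the origin. Until its next detection, the robots follow a fixed schedule. If it is never detected again, its estimate is a fixed point $a$.

Let $n$ blocks remain. Along this schedule, let $r_i$ robots be assigned to the target in block $i$, and let $f_i$ be the corresponding function $f$. Let $u_i$ be the density of the target after $i$ blocks, restricted to the event of no detection. Block $i$ belongs to the cycle with probability $|u_{i-1}|$, where $|u_0|=1$.

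Define
$$\theta_i=\begin{cases}\lambda-r_iw''&\text{if }r_i\ge1,\\ \lambda e^{-\tau/M}&\text{if }r_i=0\text{ and the block starts at least }M\text{ steps into its epoch},\\0&\text{otherwise.}\end{cases}$$

**Step 2: geometric smoothing.** Let $\omega(x)=T^{-4}e^{-|x|/\sqrt T}$. Put $\hat u_0=0$ and, for $i\ge1$,
$$\tilde u_i=u_i+P_{im}\omega,\qquad \hat u_i=\exp(P_\tau\log\tilde u_i).$$
Jensen's inequality gives $\hat u_i\le P_\tau\tilde u_i$. Since $u_i\le p_{im}$ and $im\le T$, we have, uniformly in $x$,
$$\log\tilde u_i(x)=-|x|/\sqrt T+O(\log T).$$
Hence $\log\hat u_i$ is Lipschitz with constant $\zeta=O(\tau^{-1/2}\log T)=o(1)$.

We use the following fact. If $\int h_\xi\,d\mu\le H_\xi$ for nonnegative functions indexed by a random $\xi$, and $\log H_\xi$ is integrable, then
$$\int e^{E\log h_\xi}\,d\mu\le e^{E\log H_\xi}.\tag{6}$$
It follows by applying Jensen's inequality to $h_\xi/H_\xi$.

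For $i\ge2$,
$$\tilde u_i(x)\ge\int p_m(d)\,e^{-f_i(x-d,x)}\,\tilde u_{i-1}(x-d)\,dd .$$
Replace $x$ by $x+\xi$, with $\xi\sim p_\tau$, and apply (6). Then apply Jensen's inequality for the probability density
$$k_x(d)=p_m(d)\,\hat u_{i-1}(x-d)/P_m\hat u_{i-1}(x).$$
The result is $\hat u_i\ge e^{-V_i}P_m\hat u_{i-1}$, where
$$V_i(x)=\int k_x(d)\,Ef_i(x-d+\xi,x+\xi)\,dd .$$
The Lipschitz bound gives $k_x(d)\le(1+o(1))\,p_m(d)e^{\zeta|d|}$ for all $x$. By (4), $\int V_i\le\langle f_i\rangle+o(1)$. Also $V_i=0$ when $r_i=0$. Lemma 4 now gives $\int V_i\le r_imw''$ for large $t$. Set $V_1=0$.

**Step 3: masses.** We claim that
$$\theta_i|u_{i-1}|\le(\lambda-r_iw'')|\hat u_{i-1}|+O(T^{-3}).\tag{7}$$
If $r_i\ge1$, the coefficient is negative and $|\hat u_{i-1}|\le|u_{i-1}|+|\omega|$, which gives (7).

In the second case of the definition of $\theta_i$, no detection is possible in the current epoch. The cycle therefore began no later than the epoch did, and $u_{i-1}=P_M\mu$ for some measure $\mu$. Since $P_\tau\log p_M=\log p_M-\tau/M$, inequality (6) gives $\hat u_{i-1}\ge e^{-\tau/M}u_{i-1}$. The third case is immediate.

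**Step 4: summation.** Lemma 5, inequality (7) and $\hat u_n\le P_\tau\tilde u_n$ give
$$m\sum_i\theta_i|u_{i-1}|\le\Lambda\int(|x-a|^2+2\tau)\,u_n+O(T^{-2}+T^{-3}|a|^2).$$
Take expectations and sum over the at most $T$ cycles. At most one cycle reaches time $t$ without a detection. The right sides therefore total at most $\Lambda$ times this target's modified error, plus $o(T)$. The left sides total the expectation of $m\sum\theta$ over all blocks of the actual run.

Now sum over targets. In each block the numbers $r$ add up to at most $N$. The first $M$ steps of the epochs occupy $o(T)$ time, and $\tau/M\to0$. Thus
$$\Lambda\cdot(\text{modified error})\ge(\lambda K-Nw'')T-o(T).$$
The coefficient of $T$ does not depend on $\eta$. For small $\eta$, the ratio $R^2/T$ is large enough that the last term of (5) removes at most half of the resulting bound. Hence $e_t\ge ct$. (End of proof)

# Bounds on the Maintenance Constant

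## Proof of the Lower Bound in Theorem 2

For a nonnegative integrable function $u$, put
$$A(\ell)=\text{area}\{u>\ell\},\qquad S(\ell)=\int\min(u,\ell)\,dx=\int_0^\ell A,$$
$$\Phi(u)=\frac12\int_0^\infty\frac{S(\ell)^2}{\ell^2}\,d\ell .$$
Direct calculation gives $\Phi(p_t)=6\pi t$. We prove three inequalities for nonzero $u$ bounded by a Gaussian:
$$\Phi(u)\le4\pi\int|x-a|^2u,\tag{8}$$
$$\Phi(e^{-V}u)\ge\Phi(u)-|u|\int V,\tag{9}$$
$$\Phi(P_tu)\ge\Phi(u)+\tfrac{23\pi}4\,t\,|u|.\tag{10}$$
Applying them along any plan gives $\lambda(4\pi)\ge23\pi/4$.

For (8), Hardy's inequality gives $\Phi\le2\int A^2\,d\ell$. A set of area $A$ has second moment at least $A^2/2\pi$ about any point. Integrate this over the level sets of $u$.

For (9), put $\psi(r)=\int_r^\infty S(\ell)\ell^{-2}\,d\ell$, so that $r\psi(r)\le|u|$. Along $u_\theta=e^{-\theta V}u$, with $\psi$ computed for $u_\theta$,
$$-\frac{d\Phi}{d\theta}=\int Vu_\theta\,\psi(u_\theta)\le|u|\int V .$$

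For (10), Fatou's lemma at time $0$ shows that it suffices to bound the derivative at positive times. The evolving function, again called $u$, is then positive and analytic. It has Gaussian upper and lower bounds, its derivatives have Gaussian decay, and $\psi(u(x))$ grows polynomially. Integration by parts and the coarea formula give
$$\frac{d\Phi}{dt}=\frac12\int\psi(u)\Delta u=\frac12\int_0^{\max u}\frac{S}{\ell^2}\Big(\int_{u=\ell}|\nabla u|\Big)d\ell .$$
The critical set of $u$ is null, so $A$ is locally absolutely continuous. Cauchy–Schwarz and the isoperimetric inequality give $\int_{u=\ell}|\nabla u|\ge4\pi A/|A'|$ for almost every $\ell$. Hence
$$\frac{d\Phi}{dt}\ge2\pi\int_0^{\max u}I\,d\ell,\qquad I=\frac{SA}{\ell^2|A'|}.\tag{11}$$

Let $q=\ell A/S\in[0,1)$ and $z=1-q$, and define
$$\varphi(q)=\frac{23}8+\frac{q^2}{1-q}+\frac{q^2}8 .$$
Then $\varphi'=q(1+z/2)^2/z^2$, and
$$\varphi+z\varphi'=\frac{2+z-z^3/8}{z}\le\frac{2+z}z=2\sqrt{\varphi'/q}.$$
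The function $F(\ell)=S\varphi(q)$ satisfies
$$F'=A(\varphi+z\varphi')-\ell|A'|\varphi'\le2A\sqrt{\varphi'/q}-\ell|A'|\varphi'\le I,$$
where the last step is the arithmetic–geometric mean inequality. Also $F(\max u)=\frac{23}8|u|$.

It remains to show that $\liminf_{\ell\to0}F=0$. We have $F\le3S+S^2/(S-\ell A)$. If the last ratio stayed bounded below, then $-(S/\ell)'=(S-\ell A)/\ell^2$ would be integrable at $0$, because $\Phi<\infty$. But $S/\ell\to\infty$, since $u>0$ everywhere. So $\int I\ge\frac{23}8|u|$, and (11) gives (10). (End of proof)

## Proof of the Upper Bound in Theorem 2

Koopman's search at time $t$ applies the cumulative profile $(s-|x|^2/2t)_+$, of total mass $\pi ts^2$, as $s$ increases. For a target at $x$, its mean effort is
$$k_t(x)=\int_0^\infty2\pi ts\,e^{-(s-|x|^2/2t)_+}\,ds=\frac{\pi|x|^4}{4t}+\pi|x|^2+2\pi t .$$
Thus $Ek_t(B_t)=6\pi t$. Finite plans approximate this search with $\mathcal M\to0$, so $\lambda_*\le6\pi$.

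To improve on it, apply a profile $\delta V$ at time $1$, where $V$ is bounded and $\int V=1$. If the target is missed, run Koopman's search at time $2$. The mean effort minus $6\pi$ times the mean duration equals
$$\delta-\delta\int V(x)\,p_1(x)\,\big(P_1k_2(x)-6\pi\big)\,dx+O(\delta^2).$$
On the circle $|x|^2=2$ we have $P_1k_2=23\pi/2$ and $p_1=1/(2\pi e)$. The factor multiplying $V$ there is $11/(4e)>1$. Concentrating $V$ near this circle and taking $\delta$ small gives a ratio below $6\pi$. This ratio does not depend on $\Lambda$, so $\lambda_*<6\pi$. (End of proof)

# Appendix

*Proof of Lemma 4:* Fix $r$. Here $c$ depends only on $N$ and $g$. For a schedule of any length, put $b=1-e^{-f}$. Let $\mu$ be the law of the target and the sensor noise when the initial position has Lebesgue measure.

If a schedule is split into consecutive blocks, the Markov property and Jensen's inequality give
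$$\langle f\rangle\le\sum_{\rm blocks}\langle f_{\rm block}\rangle.\tag{12}$$
So the supremum $F_n$ of $\langle f\rangle$ over $n$-step schedules is subadditive. It suffices to prove $\inf_nF_n/n\le rw$.

**Step 1.** For an $n$-step schedule, let $\Gamma_k$ be the conditional mean of $\sum_i\gamma(X_k-y_k^i)$ given the two endpoints. Then $f\le\sum_k\Gamma_k$ and $\langle\Gamma_k\rangle\le c$.

Put $d_k=1+\min(k,n-k)$. The Brownian bridge density gives $\Gamma_k\le c/d_k$ for $k<n$, and $\gamma\in L^2$ gives $\langle\Gamma_n^2\rangle\le c$. Hence $\langle\Gamma_k\Gamma_l\rangle\le c/\max(d_k,d_l)$, and so $\langle f^2\rangle\le cn$. Since $f-b\le bf$,
$$\langle f\rangle\le\langle b\rangle+\big(cn\langle b^2\rangle\big)^{1/2}.\tag{13}$$

**Step 2.** Let $n=Jm$ with $J\ge2$. Let $E_1,\dots,E_J$ be the detection events of the $J$ sub-blocks, and let $b_i$ be their probabilities given the outer endpoints. Then $b\le\sum_ib_i$. Define the overlap
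$$\Delta=\sum_i\mu(E_i)-\mu\Big(\bigcup_iE_i\Big).$$
It is at least $\mu(E_i\cap E_l)$ for every $i\ne l$.

The bounds of Step 1, together with $b_i\le1$, give $\langle b_i^2\rangle\le cm/\min(i,J+1-i)$. The terms $\langle b_ib_l\rangle$ with $|i-l|\le1$ therefore total at most $cm\log J$.

For $l\ge i+2$, write $\langle b_ib_l\rangle=\mu'(E_i\cap E_l)$. Under $\mu'$, the two sub-blocks are read from conditionally independent bridges with common outer endpoints. Both $\mu$ and $\mu'$ have the following structure:

- the start of sub-block $i$ has Lebesgue measure, independently of all relative positions;
- the three differences between the four sub-block endpoints, divided by $\sqrt m$, have a nondegenerate Gaussian law that does not depend on $m$;
- given these four endpoints, the two pieces are independent bridges.

Hence there is $Z_J$, depending only on $J$, such that the likelihood ratio of $\mu'$ to $\mu$ exceeds $Z_J$ only on a set of differences of $\mu'$-probability at most $J^{-2}$. Integrating the starting point first shows that the part of $E_i$ in this set has measure at most $cmJ^{-2}$. Summing over pairs,
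$$\langle b^2\rangle\le cn\frac{\log J}J+J^2Z_J\Delta.\tag{14}$$

**Step 3.** Take a schedule of length $n=mJ^{k}$. For $0\le j\le k$, let $\alpha_j$ be the sum of the cleared areas of its blocks of length $mJ^j$. Then $\alpha_{j-1}-\alpha_j\ge0$ is the sum of the overlaps at level $j$, and $\alpha_0\le nrW_m/m\le cn$. Some $j\ge1$ therefore has $\alpha_{j-1}-\alpha_j\le cn/k$.

Apply (12) at that level, followed by (13), (14) and Cauchy–Schwarz:
$$\frac{\langle f\rangle}n\le\frac{rW_m}m+c\Big(\frac{\log J}J+\frac{J^2Z_J}k\Big)^{1/2}.$$
Choosing $m$, then $J$, then $k$ large brings the right side arbitrarily close to $rw$. (End of proof)

# References

- (LEO) *Distributed Bayesian Filtering by using Observation Exchange Strategy*, manuscript.
- (Banerjee) A. Banerjee and J. Schneider, Decentralized multi-agent active search and tracking when targets outnumber agents, arXiv:2401.03154.
- (Brockett) R. Brockett and D. Liberzon, Quantized feedback stabilization of linear systems, *IEEE Trans. Automat. Control* 45, 2000.
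- (Brown) S. Brown, Optimal search for a moving target in discrete time and space, *Oper. Res.* 28, 1980.
- (Hajek) B. Hajek, K. Mitzel and S. Yang, Paging and registration in cellular networks: jointly optimal policies and an iterative algorithm, *IEEE Trans. Inform. Theory* 54, 2008.
- (Koopman) B. Koopman, The theory of search III: the optimum distribution of searching effort, *Oper. Res.* 5, 1957.
- (McCulloch) E. McCulloch and A. Nahum, Bayesian tracking of a diffusing target in two and three dimensions, arXiv:2609.00144.
- (Nair) G. Nair and R. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, *SIAM J. Control Optim.* 43, 2004.
- (Papaioannou) S. Papaioannou et al., Jointly-optimized searching and tracking with random finite sets, arXiv:2302.01845.
- (Parker) L. Parker, Distributed algorithms for multi-robot observation of multiple moving targets, *Autonomous Robots* 12, 2002.
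- (Stone) L. Stone, *Theory of Optimal Search*, Academic Press, 1975.
- (Talenti) G. Talenti, Elliptic equations and rearrangements, *Ann. Scuola Norm. Sup. Pisa* 3, 1976.
- (van Keuk) G. van Keuk and S. Blackman, On phased-array radar tracking and parameter control, *IEEE Trans. Aerosp. Electron. Syst.* 29, 1993.
- (Ziavras) G. Ziavras, Z. Zhang, S. Sundaram and C. Brinton, Belief-driven search in connectivity-constrained mobile sensor networks with convergence guarantees, arXiv:2610.38256.
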